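# The Sparsity Threshold for Community Recovery Using the DeepWalk Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** DeepWalk is often studied, and implemented, as a truncated SVD of the entrywise logarithm of a random-walk co-occurrence matrix. The known exact recovery guarantees for this matrix assume polynomially large degrees and leave the first steps of the walk out of the window. We ask how sparse a network can be when those steps are kept, as they are by default. Consider the symmetric two-block stochastic blockmodel with $n$ vertices and average degree $d$, and a window long enough for the logarithm to be finite. The answer is $d=\exp(\Theta(\sqrt{\log n}))$, far above the degree of order $\log n$ that suffices for ordinary spectral clustering. For the two-dimensional embedding we find the sharp threshold. It oscillates with the fractional part of $\log n/\log d$, so that exact recovery and chance-level performance alternate on the order of $\sqrt{\log n}$ times as $d$ grows. No fixed embedding dimension changes the scale of the threshold. Discarding the first $(1+o(1))\log n/\log d$ steps restores exact recovery, and this number of steps is asymptotically optimal.

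## 1 Introduction

Random-walk embeddings such as DeepWalk [1] and node2vec [2] represent the vertices of a network by vectors that reflect how often they appear close together on a walk. Clustering these vectors is a standard way to detect communities. Following Levy and Goldberg [3], Qiu et al. [4] identified the matrix that DeepWalk implicitly factorizes and proposed computing its SVD directly. This matrix is the entrywise logarithm of an average of normalized $t$-step transition probabilities, over a window $t_L\le t\le t_U$. In practice $t_L=1$.

One line of work relates this matrix to the graph Laplacian. On a fixed graph the logarithm becomes linear as $t_U\to\infty$ [5]. Kojaku et al. [6] linearized it for long windows and predicted that DeepWalk detects communities as well as the normalized Laplacian does.

A second line of work proves guarantees for the stochastic blockmodel (SBM). Let $d$ be the average degree and put $\tau=\log n/\log d$, the typical distance between two vertices. Zhang and Tang [7] introduced the lower window $t_L$ and proved exact recovery when $d$ is polynomial in $n$ and $t_L>2\tau$. They conjectured that this condition on $t_L$ is not necessary. Barot, Bhamidi and Dhara [8] proved almost exact recovery under a similar condition, and showed that the matrix fails to concentrate when $d^{t_U}\ll n$. The guarantees in [9], [10] concern embeddings trained on a skip-gram loss, which are different estimators. By comparison, spectral methods based on the adjacency matrix or the Laplacian recover communities exactly at degrees of order $\log n$ [11], [12].

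These results suggest that $t_L$ is only a convenience for proofs, and that sparser networks merely call for a larger $t_U$. We ask whether this is true. *If the window is long enough for the matrix to be finite, does DeepWalk ever need to skip its first steps?*

### 1.1 Contributions of the current paper

We show that it does, and that the need arises at degree $\exp(\Theta(\sqrt{\log n}))$. Let $\lambda\in(0,1)$ be the second eigenvalue of the blockmodel's transition matrix.

1. For $t_L\le\tau$, the two-dimensional embedding has a sharp threshold at
$$\lambda^{\tau}=d^{-1-\operatorname{dist}(\tau,\mathbb Z)}.$$
On one side 2-means recovers every label. On the other it sorts the vertices by degree and performs at chance (Theorem 2).
2. For $t_L=1$ and any fixed embedding dimension, 2-means performs at chance once $\log d\le c\sqrt{\log n}$ (Theorem 3).
3. A lower window $t_L=(1+o(1))\tau$ restores exact recovery at all the degrees we consider (Theorem 4).

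The negative statements require $\tau$ to stay away from the integers, and in the first item also from the half-integers.

The mechanism is as follows. Walks shorter than $\tau$ reach few vertices, and the logarithm flattens the large entries they create. The communities are therefore seen only through walks of length about $\tau$, whose signal is $\lambda^\tau$. The number of such walks from $i$ to $j$ is roughly Poisson, with mean proportional to the product of the two degrees. DeepWalk's normalization removes the degrees from the mean of this count, but not from the mean of its logarithm. The remaining dependence produces eigenvalues of size $nd^{-O(1)}$, and these overtake $n\lambda^\tau$ when $(\log d)^2$ falls to the order of $\log n$.

The decay $\lambda^t$ of the community eigenvalue is familiar from distance matrices and graph powering [13]. Our proofs also use leave-one-out arguments as in [11], [12], the branching-process coupling of [14], and a mixing argument in the style of [15]. We are not aware of earlier work on the threshold itself.

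Section 2 defines the model and the embedding, Section 3 states the results, and Section 4 lists open questions. The proofs are in the appendices.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_\infty$ for the maximum absolute row sum, and $s_r(\cdot)$ for the $r$th largest singular value. The all-ones vector is $\mathbf 1$, and $\Pi=I-\mathbf 1\mathbf 1^\top/n$. The ball and sphere of radius $t$ around a vertex $i$ are $B_t(i)$ and $S_t(i)$.

The symbol $\tilde O(x)$ denotes a quantity of absolute value at most $x(\log n)^{C}$. Constants may depend on any parameter declared fixed. An event holds *with high probability* (whp) if its probability tends to one. By 2-means we mean a global minimizer of the 2-means objective.

## 2 Summary of DeepWalk and SBM

### 2.1 DeepWalk and matrix factorization

Let $G$ have adjacency matrix $A$, degrees $d_i$ and degree matrix $D$. Put $|A|=\sum_i d_i$ and $P=D^{-1}A$. For walks of length $L>t_U$, let the weights $w_t$ be proportional to $L-t$ on the window, zero elsewhere, and sum to one. We allow $L=\infty$, meaning equal weights. Define

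$$Q_t=|A|\,P^tD^{-1},\qquad X=\sum_{t=t_L}^{t_U}w_tQ_t,\qquad M=\log(X/\kappa).\tag{2.1}$$

The logarithm is entrywise and $\kappa$ is the negative sampling ratio. All three matrices are symmetric. Up to a rescaling of $\kappa$, $M$ is the matrix $\tilde{\mathbf M}_0$ of [7].

As in [7], the $r$-dimensional embedding consists of the rows of $\hat F_r\in\mathbb R^{n\times r}$. Its columns are orthonormal eigenvectors of $M$ for the $r$ eigenvalues of largest magnitude.

### 2.2 Stochastic blockmodel

Let $\sigma\in\{\pm1\}^n$ divide the vertices into communities $V_+$ and $V_-$ of size $n/2$. Each pair $i\ne j$ is joined independently with probability $(d/n)(1+\lambda\sigma_i\sigma_j)$. Put

$$\tau=\frac{\log n}{\log d},\qquad \theta=\operatorname{dist}(\tau,\mathbb Z),\qquad \eta=\frac{\log(1/\lambda)\log n}{(\log d)^2},\tag{2.2}$$

so that $\lambda^\tau=d^{-\eta}$. Let $\xi_i=d_i/d-1$. The following assumption is in force throughout.

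**Assumption 1.** The numbers $\lambda\in(0,1)$ and $\kappa>1$ are fixed. The degree satisfies $\log\log n\ll\log d\ll\log n$. The window satisfies $t_U-\tau\to\infty$ and $t_U\le\log n$.

Thus every fixed power of $\log n$ is $d^{o(1)}$, and every fixed power of $d$ is $n^{o(1)}$. A lower bound on $t_U$ is unavoidable, since $M$ has entries equal to $-\infty$ whp when $t_U\le\tau-1$.

## 3 Theoretical analysis

### 3.1 Expansion of $M$

After centering, $M$ consists of a community term, a degree term and a smaller remainder. Let

$$\Delta=d^{-3/2}+d^{-\eta-1/2}.$$

**Theorem 1.** *Let $t_L\le\tau$. There are nonrandom numbers $c_\sigma=d^{-\eta+o(1)}$ and $c_\xi$, with $|c_\xi|\le d^{-\theta+o(1)}$, such that whp*

$$\big\|\Pi\,(M-c_\sigma\sigma\sigma^\top-c_\xi\xi\xi^\top)\,\Pi\big\|\le n\Delta\, d^{o(1)}.\tag{3.1}$$

*If $\varepsilon\le\theta\le\frac12-\varepsilon$ for a fixed $\varepsilon>0$, then $|c_\xi|=d^{-\theta+o(1)}$.*

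**Remark 1.** The analyses in [7], [8] compare $M$ with its population version

$$M_0=\log\Big\{\kappa^{-1}\Big(\mathbf 1\mathbf 1^\top+\sum_t w_t\lambda^t\,\sigma\sigma^\top\Big)\Big\}.$$

For $t_L=1$ the community eigenvalue of $M_0$ is $nd^{-o(1)}$, whereas the community term in (3.1) has norm $nd^{-\eta+o(1)}$. Moreover, $M_0$ has no degree term.

### 3.2 Subspace perturbations and exact recovery

Since $\|\xi\|^2\approx n/d$, the two terms in (3.1) balance when $\eta=1+\theta$.

**Theorem 2.** *Let $t_L\le\tau$ and fix $\varepsilon>0$. Let $v_1,v_2$ be the columns of $\sqrt n\,\hat F_2$, with suitable signs.*

*(i) **(Exact recovery)** If $\eta\le1+\theta-\varepsilon$, then whp*
$$\|v_1-\mathbf 1\|_\infty=o(1),\qquad\|v_2-\sigma\|_\infty=o(1),$$
*and 2-means on the rows of $\hat F_2$ recovers both communities exactly.*

*(ii) **(Chance level)** If $\eta\ge1+\theta+\varepsilon$ and $\varepsilon\le\theta\le\frac12-\varepsilon$, then whp*
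$$\|v_1-\mathbf 1\|=o(\sqrt n),\qquad\|v_2-\sqrt d\,\xi\|=o(\sqrt n).$$
*Up to $o(n)$ vertices, 2-means returns the partition into degrees above and below $d$. It misclassifies $n/2-o(n)$ vertices.*

**Remark 2.** Let $d_*=\exp\sqrt{\log(1/\lambda)\log n}$. Recovery is exact whenever $d\ge d_*^{1+\varepsilon}$. Between $d_*^{\sqrt{2/3}}$ and $d_*$, the exponent $\eta$ moves from $3/2$ to $1$, while $\theta$ sweeps $[0,1/2]$ on the order of $\sqrt{\log n}$ times. Cases (i) and (ii) therefore alternate that many times. In particular, raising $d$ with $n$ and $\lambda$ unchanged can turn exact recovery into guessing.

### 3.3 Larger embedding dimensions

One might hope to accommodate the degree direction by adding a few coordinates. However, the logarithm creates arbitrarily many such directions.

**Theorem 3.** *Let $t_L=1$, fix $r\ge2$ and $\varepsilon>0$, and suppose $\theta\ge\varepsilon$. There are constants $C_1,C_2$, depending only on $r$ and $\varepsilon$, such that the following hold whp.*

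*(i) $s_r(M)\ge nd^{-C_1}$.*

*(ii) If $\eta\ge C_2$, then $\|\hat F_r^\top\sigma\|=o(\sqrt n)$, and 2-means on the rows of $\hat F_r$ misclassifies $n/2-o(n)$ vertices.*

**Remark 3.** By Theorem 2(i), the second coordinate of $\hat F_r$ separates the communities when $\eta\le1-\varepsilon$. The scale $\exp(\Theta(\sqrt{\log n}))$ is thus the same in every fixed dimension. The proof of Theorem 3 works for every fixed $\kappa>0$. It shows that the prediction obtained by linearizing the logarithm [6] does not hold for $M$ with these windows.

### 3.4 The lower window

**Theorem 4.** *There is a constant $C=C(\lambda)$ such that, if*
$$\tau+C\Big(1+\frac{\tau}{\log d}\Big)\le t_L\le t_U,$$
*then the conclusions of Theorem 2(i) hold whatever the values of $\eta$ and $\theta$.*

**Remark 4.** In the regime of Theorem 2(ii), the embedding performs at chance for every $t_L\le\tau$ and is exact for $t_L\ge(1+\varepsilon)\tau$. At subpolynomial degrees, the factor $2$ in the condition $t_L>2\tau$ of [7] can therefore be removed, but the condition cannot be dropped.

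## 4 Discussion

The logarithm in (2.1) changes the sparsity that a spectral method can tolerate, and a lower window undoes the change. Our results are asymptotic, and we have not investigated them numerically. Several questions remain.

1. Theorem 2(ii) excludes $\theta$ near $0$ and $1/2$, where our lower bound on $|c_\xi|$ fails. Theorem 3 covers the second case, but only for large $\eta$. We prove no negative result when $\theta\to0$.
2. We do not determine $C_2$, or how fast the dimension must grow when $\eta\to\infty$.
3. Assumption 1 excludes polylogarithmic degrees, and we treat only two symmetric assortative communities.
4. The results concern the SVD of $M$. Minimizers of the skip-gram loss with a fixed window are weakly consistent as soon as $d\gg\log n$ [9]. It would be useful to know which reweightings of the least-squares factorization share this property.

## Appendix A. Proofs for the two-dimensional embedding

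Put

$$k=\lfloor\tau\rfloor,\quad\delta=d^{-\theta},\quad\mu_t=d^t/n,\quad W=\sum_{t>k+10}w_t,\quad W_\lambda=\sum_{t>k+10}w_t\lambda^t.$$

Then $\min(\mu_t,1/\mu_t)\le\delta$ for every integer $t$. On the window, $w_t$ is nonincreasing and at least $t_U^{-2}$. If $t_L\le\tau$, then $w_t=o(W)$ for $k-1\le t\le k+10$, because $t_U-k\to\infty$.

Let $K_t(i,\cdot)$ be the law at time $t$ of the non-backtracking random walk from $i$. It satisfies $d_iK_t(i,j)=d_jK_t(j,i)$. The transition matrix of this walk on directed edges is doubly stochastic, so the largest mass on a directed edge never increases.

The *search tree* of $i$ joins each vertex to its lowest-numbered neighbor in the preceding sphere around $i$. The other edges are *surplus*. Let $h_i(v)$ be the probability that the non-backtracking walk from $i$ begins with the tree path to $v$. Let $\pi_v=d_v/|A|$.

We use three lemmas, which are proved in Appendix C.

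**Lemma A1.** *With probability $1-O(n^{-10})$ the graph is good, meaning that the following hold for all vertices.*

*(a) $\xi_v=\tilde O(d^{-1/2})$, $(P\sigma)_v=\lambda\sigma_v+\tilde O(d^{-1/2})$, $\sum_{u\sim v}\xi_u=\tilde O(1)$, and $|A|=nd(1+\tilde O(n^{-1/2}))$.*

*(b) For $t\le k-2$, at most $\tilde O(1+d^{2t+2}/n)$ surplus edges meet $S_t(i)$. For $t\le k-1$, we have $h_i=d^{-t}(1+\tilde O(d^{-1/2}))$ on $S_t(i)$, and $\sum_{v\in S_t(i)}h_i(v)=1-\tilde O(d^{-2}+\mu_t)$.*

*(c) $P$ has eigenvalues $1$ and $\lambda_2=\lambda+\tilde O(d^{-1/2})$, and all others are $O(d^{-1/2})$. The eigenvector $\psi$ for $\lambda_2$, normalized in $L^2(\pi)$, satisfies $\|\psi-\sigma\|_\infty=\tilde O(d^{-1/2})$.*

*(d) $Q_t(i,j)\ge(1-\lambda)/5$ for $t\ge k+3$.*

On a good graph $1/X_{ij}=\tilde O(1)$. Hence $M_{ij}=O(\log n)$, and the logarithm is $\tilde O(1)$-Lipschitz on the range of $X$. In expectations over the SBM we discard graphs that are not good. Conditional estimates are applied only when the conditioning is compatible with Lemma A1.

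**Lemma A2.** *Let $G$ be good and $t\le t_U$.*

*(a) For $t\ge2$, $\big\|P^t-(1-\frac{t-1}d)K_t-\frac{t-1}dK_{t-2}\big\|_\infty=\tilde O(d^{-3/2})$.*

*(b) Entrywise, $(1-\tilde O(1/d))K_t\le P^t\le\sum_{l\ge0}(2t/d)^lK_{t-2l}$.*

*(c) Suppose the vertices outside a set $U$ have the same neighbors in $G'$ as in $G$. Then $\sum_{u\notin U}\|P^t(u,\cdot)-P'^t(u,\cdot)\|_1=\tilde O(|U|)$, and likewise for $K_t$. If $G'$ is also good, then $\sum_{i,j}|M_{ij}-M'_{ij}|$ and $\|M-M'\|_F^2$ are $\tilde O(n|U|)$.*

**Lemma A3.** *For $v\in S_m(j)$ put $q_v=h_j(v)\,d/d_v$ and $y_v=\log(d^mq_v)$. Let $e_j$ be $\Delta$ plus the sum, over $k-15\le m\le k-4$, of the absolute values of*

$$\sum_vq_v-1,\qquad\sum_vq_v\sigma_v-\lambda^m\sigma_j,\qquad\sum_vq_v\sigma_vy_v,\qquad\sum_vq_v\sigma_vy_v^2,$$

*where $v$ ranges over $S_m(j)$. Then whp $n^{-1}\sum_je_j=\tilde O(\Delta)$.*

Let $\mathcal E$ be the event that $G$ is good and this bound holds.

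### A.1 A row-wise expansion

Set $R=14$. Let $G^{(i)}$ be obtained from $G$ by resampling all pairs that meet $B_{R-1}(i)$. It has the same law as $G$.

**Proposition A1.** *Let $t_L\le\tau$. There is a matrix*

$$\Psi=c_0\mathbf 1\mathbf 1^\top+\alpha\mathbf 1^\top+\mathbf 1\beta^\top+c_\sigma\sigma\sigma^\top+c_\xi\xi\xi^\top$$

*with the following properties. The coefficients $c_\sigma,c_\xi$ are as in Theorem 1, $c_\sigma\to0$, and $c_0=\log(W/\kappa)+o(1)$. On $\mathcal E$, the entries of $\alpha$ and $\beta$ are $\tilde O(\delta d^{-1/2})$. If $x\in[-1,1]^n$ is a function of $G^{(i)}$ and of independent randomness, then on $\mathcal E$, outside an event of probability $O(n^{-10})$,*

$$((M-\Psi)x)_i=\tilde O(n\Delta).$$

*Proof.* **Step 1 (Removing the long walks):** We claim that for $t>k+10$,

$$\frac1n\sum_j|Q_t(i,j)-1-\lambda^t\sigma_i\sigma_j|=\tilde O(\Delta).\tag{A.1}$$

By Lemmas A2(a) and A1(b), $Q_{k-2}(i,\cdot)=f_1+f_2$, where $\|f_1\|_\infty=\tilde O(d^4)$ and $\|f_2\|_{L^1(\pi)}=\tilde O(d^{-3/2})$. Let $\Pi'$ be the projection in $L^2(\pi)$ onto the orthogonal complement of $\mathbf 1$ and $\psi$. Then

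$$Q_t(i,\cdot)-1-\lambda_2^t\psi_i\psi=P^{t-k+2}\,\Pi'(f_1+f_2).$$

By Lemma A1(c), $f_1$ contributes $\tilde O(d^{4-13/2})$ in $L^2(\pi)$. On $L^1(\pi)$, $P$ is a contraction and $\Pi'$ is bounded, so $f_2$ contributes $\tilde O(d^{-3/2})$. Finally $\lambda_2^t\psi_i\psi_j=\lambda^t\sigma_i\sigma_j(1+\tilde O(d^{-1/2}))$. This proves (A.1).

**Step 2 (Writing a row as an average):** Let $B=B_{R-1}(i)$, let $H$ be the graph induced on its complement, and call the vertices of $S_R(i)$ *leaves*. Put $p_u=h_i(u)$ for a leaf $u$. For $k-1\le t\le k+10$,

$$\Big\|K_t(i,\cdot)-\sum_up_uK^H_{t-R}(u,\cdot)\Big\|_1=\tilde O(d^{-2}).\tag{A.2}$$

To see this, consider the paths that follow the tree to a leaf with only one neighbor in $B$, and avoid $B_R(i)$ afterwards. Both sides give each such path the same mass. These paths have total mass $1-\tilde O(d^{-2})$. Indeed, by Lemma A1(b) the walk follows the tree through such a leaf until time $k-2$ with that probability. On this event every directed edge subsequently carries mass at most $2d^{2-k}$, so a return to $B_R(i)$ has probability $\tilde O(d^{R+3-k})$.

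Let $\tilde w_t=(1-\frac{t-1}d)w_t+\frac{t+1}dw_{t+2}\mathbb 1\{t\le k+8\}$. Define

$$Y^H_{uj}=\frac{nd}{d^H_j}\sum_{t=k-1}^{k+10}\tilde w_tK^H_{t-R}(u,j),\qquad\hat X_{ij}=W+W_\lambda\sigma_i\sigma_j+\sum_up_uY^H_{uj},$$

with $Y^H_{uj}=0$ if $u$ or $j$ lies in $B$. The columns $j\in B_{k-2}(i)$ form a fraction $O(d^{-2})$ of all columns, and for the others $K_t(i,j)=0$ when $t\le k-2$. Hence (A.1), (A.2) and Lemma A2(a) give

$$\frac1n\sum_j|\log X_{ij}-\log\hat X_{ij}|=\tilde O(\Delta).\tag{A.3}$$

**Step 3 (Averaging over the leaves):** Condition on $G^{(i)}$, on $x$, on $B$ and the edges inside it, and on the communities and neighbor sets in $B$ of the leaves, but not on which vertices the leaves are. This fixes $H$ and the weights $p_u$. The leaves are a uniform sample without replacement from the prescribed sets $V_\pm\setminus B$. There are $n^{o(1)}$ of them. So they can be coupled with independent uniform elements of $V_\pm$ in such a way that, with probability $1-O(n^{-10})$, at most 20 differ.

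The rows of $Y^H$ have sums $O(n)$, so changing one leaf changes $n^{-1}\sum_jx_j\log\hat X_{ij}$ by $\tilde O(d^{-R})$. By McDiarmid's inequality, with probability $1-O(n^{-10})$ this sum is within $\tilde O(d^{-R/2})$ of its mean under independent leaves.

Now put $Y_{vj}=n\tilde w_tq_v$ for $v\in S_{t-R}(j)$ and $k-1\le t\le k+10$, and $Y_{vj}=0$ otherwise. Reversibility and Lemmas A2(c) and A1(b) give $n^{-2}\sum_{v,j}|Y^H_{vj}-Y_{vj}|=\tilde O(d^{-2})$. Together with (A.3), this yields

$$\frac1n\sum_jx_j(\log X_{ij}-\Phi_{ij})=\tilde O(\Delta),\qquad\Phi_{ij}=\mathbb E_U\log\Big(W+W_\lambda\sigma_i\sigma_j+\sum_up_uY_{U_uj}\Big).\tag{A.4}$$

Here the $U_u$ are independent, and $U_u$ is uniform on the community of $u$.

**Step 4 (Expanding $\Phi$):** We use $\log a=\int_0^\infty(e^{-z}-e^{-za})\,dz/z$. The argument of the logarithm in (A.4) is at least $W/2$ and has mean $O(1)$. So restricting the integral to $I=[n^{-1},\log^4n]$ costs $O(1/n)$. On $I$ we have $z=\tilde O(1)$ and $\int_Idz/z=\tilde O(1)$.

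For each leaf,

$$1-\mathbb Ee^{-zp_uY_{U_uj}}=\frac1n\sum_v(1+\sigma_u\sigma_v)\big(1-e^{-zp_uY_{vj}}\big)=\tilde O(d^{-R}).$$

Since $|\prod(1-a_u)-e^{-\sum a_u}|\le\sum a_u^2$ for $a_u\in[0,1]$, we obtain

$$\Phi_{ij}=\int_I\big(e^{-z}-e^{-\Lambda_{ij}(z)}\big)\frac{dz}z+\tilde O(d^{-R}),$$

where, with $\ell_u=\log(d^Rp_u)$,

$$\Lambda_{ij}=z(W+W_\lambda\sigma_i\sigma_j)+\sum_{t=k-1}^{k+10}\ \sum_{u\in S_R(i)}\ \sum_{v\in S_{t-R}(j)}(1+\sigma_u\sigma_v)\,p_uq_v\,f_t(\ell_u+y_v),$$

$$f_t(y)=\mu_te^{-y}\big(1-\exp(-z\tilde w_te^y/\mu_t)\big).$$

We have $0\le f_t\le z\tilde w_t$. On $[-1,1]$ the first three derivatives of $f_t$ are $O(\min(\mu_t,z^2/\mu_t))=\tilde O(\delta)$.

By Lemma A1(a), $\ell_u$ and $y_v$ are $\tilde O(d^{-1/2})$. Up to $\tilde O(1/d)$, each is minus a sum of values of $\xi$ along the tree path, starting at its root. At every step of the non-backtracking walk, the next value of $\xi$ has conditional mean $\tilde O(1/d)$. Therefore

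$$\sum_up_u\ell_u=-\xi_i+\tilde O(1/d),\qquad\sum_vq_vy_v=-\xi_j+\tilde O(1/d).$$

Similarly, $\sum_up_u\sigma_u=\lambda^R\sigma_i+\tilde O(d^{-1/2})$.

In the terms without $\sigma_u\sigma_v$, use

$$f_t(\ell+y)=f_t(\ell)+f_t(y)-f_t(0)+f_t''(0)\,\ell y+\tilde O(d^{-3/2}).$$

In the terms with $\sigma_u\sigma_v$, expand to second order in $y_v$ and sum over $v$ first. For each $t$ the result is

$$\lambda^{t-R}\sigma_j\sum_up_u\sigma_uf_t(\ell_u)+\tilde O(e_j)=\lambda^tf_t(0)\sigma_i\sigma_j+\tilde O(e_j).$$

Define the nonrandom functions of $z$

$$\Lambda_0=zW+\sum_tf_t(0),\quad\Lambda_1=\sum_tf_t'(0),\quad\Lambda_2=\sum_tf_t''(0),\quad\Sigma=zW_\lambda+\sum_t\lambda^tf_t(0).$$

We have shown that

$$\Lambda_{ij}=\Lambda_0+a_i+b_j+\Lambda_2\xi_i\xi_j+\Sigma\sigma_i\sigma_j+\tilde O(e_j),$$

where $a_i=-\Lambda_1\xi_i+\tilde O(\delta/d)$ does not depend on $j$, and $b_j=-\Lambda_1\xi_j+\tilde O(\delta/d)$ does not depend on $i$. Since $0\le\Sigma\le\lambda^{k-1}\Lambda_0$, exponentiating gives

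$$e^{-\Lambda_{ij}}=e^{-\Lambda_0}\cosh\Sigma\,\big\{e^{-a_i}+e^{-b_j}-1+(\Lambda_1^2-\Lambda_2)\xi_i\xi_j\big\}-e^{-\Lambda_0}\sinh\Sigma\;\sigma_i\sigma_j+\tilde O(e_j).$$

Integrating over $I$, we obtain $\Phi_{ij}-\log\kappa=\Psi_{ij}+\tilde O(e_j)$. Here $\alpha$ and $\beta$ have the stated size, and

$$c_0=\int_I(e^{-z}-e^{-\Lambda_0}\cosh\Sigma)\frac{dz}z-\log\kappa,$$

$$c_\sigma=\int_Ie^{-\Lambda_0}\sinh\Sigma\,\frac{dz}z,\qquad c_\xi=\int_Ie^{-\Lambda_0}\cosh\Sigma\,(\Lambda_2-\Lambda_1^2)\frac{dz}z.$$

With (A.4), this proves the row bound.

**Step 5 (Bounding the coefficients):** Since $\tilde w_t=o(W)$, we have $\Lambda_0=(1+o(1))zW$ uniformly in $z$. Also $zW_\lambda\le\Sigma\le\lambda^{k-1}\Lambda_0$. It follows that $c_0=\log(W/\kappa)+o(1)$ and

$$\tfrac13w_{k+11}\lambda^{k+11}\le c_\sigma=O(\lambda^k).$$

The derivative bounds give $c_\xi=\tilde O(\delta)$.

Suppose $\varepsilon\le\theta\le\frac12-\varepsilon$, and let $t\in\{k,k+1\}$ be the integer nearest to $\tau$. Then $\Lambda_2-\Lambda_1^2=f_t''(0)+\tilde O(\delta d^{-\varepsilon})$, and

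$$f_t''(0)=\mu_t\,g(z\tilde w_t/\mu_t),\qquad g(a)=1-(1+a+a^2)e^{-a}.$$

The factor $e^{-\Lambda_0}\cosh\Sigma$ lies in $(0,1]$ and is at least $e^{-2}$ for $z\le1$. Moreover $1/\tilde w_t=\tilde O(1)$, because $t_L\le k$.

If $t=k$, then $\mu_t=\delta$. The function $g(a)-\mathbb 1\{a\ge1\}$ is integrable against $da/a$, so
$$c_\xi\ge\delta\big(e^{-2}\log(\tilde w_k/\delta)-O(1)\big)\ge\delta.$$
If $t=k+1$, then $\mu_t=1/\delta$. Since $g(a)\sim-a^2/2$ as $a\to0$, we get $c_\xi\le-c\,\tilde w_{k+1}^2\delta$. In both cases $|c_\xi|=d^{-\theta+o(1)}$. ∎

We record a consequence. Call a vector $x$ computed from $G$ *stable* if, for every $i$, the same vector $x^{(i)}$ computed from $G^{(i)}$ satisfies $\min_\pm\|x\pm x^{(i)}\|\le n^{1/8}$. Fix a nonrandom $b\ge n^{-1/4}$. On $\mathcal E$, outside an event of probability $O(n^{-9})$,

$$x\text{ stable and }\|x\|_\infty\le b\quad\Longrightarrow\quad\|(M-\Psi)x\|_\infty=\tilde O(n\Delta b).\tag{A.5}$$

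Indeed, apply Proposition A1 to $x^{(i)}/b$ clipped to $[-1,1]$. This vector is within $n^{3/8}$ of $\pm x/b$, and the rows of $M-\Psi$ have norm $\tilde O(\sqrt n)$.

### A.2 Proof of Theorem 1

Let $E=\Pi(M-\Psi)\Pi$, which is the matrix in (3.1). With high probability all the $G^{(i)}$ are good, and Lemma A2(c) gives

$$\|M-M^{(i)}\|_F+\|E-E^{(i)}\|_F\le n^{1/2+o(1)}.\tag{A.6}$$

Fix an integer $m$. Let $g$ be an independent standard Gaussian vector, and put $x_l=n^{1/2-l}E^lg$ for $1\le l\le m$. The entries of $E$ are $\tilde O(1)$, so whp $\|x_1\|_\infty=\tilde O(1)$. By (A.6), $\|E^l-(E^{(i)})^l\|_F\le n^{l-1/2+o(1)}$, so whp every $x_l$ is stable.

Since $x_{l+1}=n^{-1}\Pi(M-\Psi)x_l$, repeated use of (A.5) gives $\|x_m\|_\infty=\tilde O(\Delta^{m-1})$. On the other hand, whp the component of $g$ along a leading eigenvector of $E$ has magnitude at least $1/\log n$. Therefore

$$\|x_m\|_\infty\ge\|x_m\|/\sqrt n\ge(\|E\|/n)^m/\log n.$$

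As $\Delta\ge d^{-3/2}$, we conclude that whp $\|E\|\le n\Delta d^{2/m}$. Since $m$ is arbitrary, (3.1) follows. ∎

### A.3 Proof of Theorem 2

**Step 1 (Euclidean bounds):** Two degrees share only one edge variable. By the central limit theorem and Chebyshev's inequality, the empirical law of $\sqrt d\,\xi_i$ within each community converges in probability to $N(0,1)$, together with its second moment.

Put $m_0=\mathbf 1^\top M\mathbf 1/n^2$, $b=\Pi M\mathbf 1/n^{3/2}$ and $z=\mathbf 1/\sqrt n+b/m_0$. Then

$$M/n=m_0zz^\top+\Pi M\Pi/n-bb^\top/m_0.$$

Proposition A1 with $x=\mathbf 1$ gives $m_0=c_0+o(1)$ and $\|b\|=\tilde O(\delta d^{-1/2}+\Delta)$. In particular $m_0$ is bounded away from zero, because $\kappa>1$.

In case (i), $c_\sigma$ exceeds $\delta/d$ and $\Delta$ by a fixed power of $d$. In case (ii), $|c_\xi|/d$ exceeds $c_\sigma$, $\Delta$ and $\delta^2/d$ by a fixed power of $d$. Let $(\vartheta,y)$ be $(c_\sigma,\sigma)$ in case (i) and $(c_\xi/d,\sqrt d\,\xi)$ in case (ii). Theorem 1 gives

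$$\|M/n-m_0zz^\top-\vartheta yy^\top/n\|=o(|\vartheta|).$$

Here $\vartheta\to0$, and $z$ and $y/\sqrt n$ are asymptotically orthonormal. By Weyl's inequality, the eigenvalues of $M/n$ are $(1+o(1))c_0$, $(1+o(1))\vartheta$, and others of size $o(|\vartheta|)$. By the Davis–Kahan theorem, $\|v_1-\mathbf 1\|$ and $\|v_2-y\|$ are $o(\sqrt n)$.

**Step 2 (Entrywise bounds in case (i)):** The eigenvalue gaps are at least $nd^{-2}$, so (A.6) shows that $v_1$ and $v_2$ are stable. Applying (A.5) at the $O(\log n)$ dyadic levels between $1$ and $2\sqrt n$ gives
$$\|(M-\Psi)v_l\|_\infty=\tilde O(n\Delta)\|v_l\|_\infty,\qquad l=1,2.$$

The entries of $\Psi v_1/n$ are uniformly $(1+o(1))c_0$. The eigenvalue equation therefore gives $\|v_1-\mathbf 1\|_\infty=o(1)\|v_1\|_\infty$, and hence $\|v_1-\mathbf 1\|_\infty=o(1)$.

Pairing the eigenvalue equation of $v_2$ with $\mathbf 1$ shows that the average entry $\bar v_2$ is $O(\|b\|)$. Hence $\alpha_i\bar v_2$ and $c_\xi\xi_i\,\xi^\top v_2/n$ are uniformly $o(c_\sigma)$. So for some scalar $c$,

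$$\|v_2-\sigma-c\mathbf 1\|_\infty=o(1)\|v_2\|_\infty.$$

Averaging over the coordinates gives $c=o(1)\|v_2\|_\infty$, and therefore $\|v_2-\sigma\|_\infty=o(1)$.

**Step 3 (Clustering):** In case (i) the points $(v_1(i),v_2(i))$ are uniformly close to $(1,\sigma_i)$. The optimal mean squared error is $o(1)$, so the two centers converge to $(1,\pm1)$. Every point is then assigned correctly.

In case (ii) the empirical law of the points converges in the quadratic Wasserstein distance to that of $(1,Z)$, where $Z\sim N(0,1)$. The square root of the 2-means cost is 1-Lipschitz in this distance, uniformly in the centers. The optimal centers therefore converge to the unique optimal pair $(1,\pm\sqrt{2/\pi})$ of the limit. Thus the partition agrees with the sign of $\xi_i$ on all but $o(n)$ vertices, and this sign splits each community asymptotically in half. ∎

### A.4 Proof of Theorem 4

By the spectral decomposition and Lemma A1(c), there is a constant $C'\ge1$ with

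$$\|Q_t(i,\cdot)-1-\lambda_2^t\psi_i\psi\|_{L^2(\pi)}\le\pi_i^{-1/2}(C'/\sqrt d)^t.$$

Write $t=\tau+s$ with $s\ge0$. Since $d^\tau=n$, the right side is at most $2\lambda^t(C'/\lambda)^\tau d^{-s/3}$. If $C$ is large enough, this is at most $\lambda^t/d$ throughout the window, and also $t_L\ge k+3$.

Put $S=\sum_tw_t\lambda^t$, so that $S\to0$. Lemma A1(c),(d) give $\|M-M_0\|_\infty=\tilde O(nSd^{-1/2})$. Moreover,

$$M_0=\big(\tfrac12\log(1-S^2)-\log\kappa\big)\mathbf 1\mathbf 1^\top+\operatorname{artanh}(S)\,\sigma\sigma^\top.$$

Thus $\|M-M_0\|\le\|M-M_0\|_\infty=o(nS)$. The Davis–Kahan theorem gives the Euclidean bounds on $v_1-\mathbf 1$ and $v_2-\sigma$. The eigenvalue equations then give the entrywise bounds, and Step 3 of Section A.3 gives exact recovery. ∎

## Appendix B. Proofs for a general embedding dimension

We need one more lemma, also proved in Appendix C. Call a pair $(u,v)$ *heavy* if its distance is at most $k-2$. Call any other pair *exceptional* if

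$$K_s(u,v)>5\,d^{-\min(s,k)}\log n\quad\text{for some }k-1\le s\le t_U,$$

and *light* otherwise.

**Lemma B1.** *For every fixed $m$, the expected fraction of exceptional pairs is $O(d^{-m})$.*

### B.1 Proof of Theorem 3(i)

We study the mean of $M_{ij}$ as a function of the degrees of $i$ and $j$. At artificially small degrees this function visibly has rank at least $r$. We then transfer that rank to typical degrees.

Fix $i\in V_+$ and $j\in V_-$. The graph $H$ on the other vertices is a balanced SBM with the same value of $k$. Call $H$ *typical* if it is good and at most a fraction $d^{-3}$ of its pairs are exceptional. This fails with probability $O(d^{-m})$ for every $m$.

Let $(U_p)$ and $(U'_q)$ be two sequences of $\lceil2d\rceil$ independent vertices of $H$, with laws proportional to $1+\lambda\sigma_v$ and $1-\lambda\sigma_v$, conditioned to be all distinct. The conditioning event has probability $1-O(d^2/n)$. We may therefore ignore it when estimating means of quantities bounded by a power of $d$.

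Form $G_{ab}$ by joining $i$ to $U_1,\dots,U_a$ and $j$ to $U'_1,\dots,U'_b$. Call the corresponding $ab$ pairs $(U_p,U'_q)$ *present*. Define

$$\phi(a,b)=\mathbb E[M_{ij}(G_{ab});\ H\text{ typical}],$$

$$\zeta=n/d^{k-1},\qquad\rho=d^{-\varepsilon/(2r+2)},\qquad a_0=\sqrt{\zeta/\rho}.$$

Since $\theta\ge\varepsilon$, we have $\mu_k\le d^{-\varepsilon}$ and $d\le\zeta\le d^{2-\varepsilon}$. Hence $\sqrt d\le a_0=o(d)$. Below, $a,b\in[a_0,2d]$, so that $\zeta/(ab)\le\rho$, and $H$ is typical.

**Step 1 (Reducing $X_{ij}$ to a sum over pairs):** The entry $X_{ij}$ is the total weight of the walks from $i$ to $j$, where a walk $(v_0,\dots,v_t)$ has weight $|A|w_t\prod_{s=0}^td_{v_s}^{-1}$. We replace $|A|$ by its value in $H$, at a relative cost $O(1/n)$.

The *passage* of a walk is its segment from the last visit to $i$ until the next visit to $j$. The first and last vertices of $H$ on the passage form the walk's *pair*. Put

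$$Z(u,v)=\sum_{t\ge3}w_tQ^H_{t-2}(u,v).$$

Every degree in $H$ changes by at most one, so the passages with a present pair $(u,v)$ have total weight $(1+\tilde O(1/d))Z(u,v)/(ab)$.

A walk consists of its passage and two closed walks, at $i$ and at $j$. Each step enters $\{i,j\}$ with probability at most $2/d$, and $w_t$ is nonincreasing because $t_L=1$. Hence the walks that extend a given passage and make $l$ extra visits to $\{i,j\}$ have total weight at most $(l+1)(2t_U/d)^l$ times the weight of that passage.

Let $Z^\flat=Z\,\mathbb 1\{\text{light}\}$ and $\bar Z=(ab)^{-1}\sum_{p\le a,\,q\le b}Z^\flat(U_p,U'_q)$. For a set $J$ of present heavy pairs, let $X_J$ be the total weight of the walks whose pair is light or belongs to $J$. Then

$$X_J=(1+\tilde O(1/d))\Big(\bar Z+\frac1{ab}\sum_{(u,v)\in J}Z(u,v)\Big).\tag{B.1}$$

**Step 2 (Bounding the cumulants of $\bar Z$):** Expectations in this step are conditional on $H$. The mean of $Z$ given either argument is at most 3, and $Z\ge cW$ by Lemma A1(d). So $W_H:=\mathbb EZ^\flat$ lies in $[cW/2,3]$, and $w_{k+1}/W_H\to0$.

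For light pairs, Lemma A2(b) gives

$$Z=(1+o(1))\,w_{k+1}\,nK^H_{k-1}+\tilde O(\zeta/d)=\tilde O(\zeta).$$

By Lemma A1(b), $nK^H_{k-1}$ is the sum of two nonnegative parts. The tree part equals $(1+o(1))\zeta$ on a fraction $(1+o(1))/\zeta$ of the pairs, almost all of them light, and vanishes elsewhere. The other part has mean $\tilde O(1/d)$. Hence for every fixed $e\ge2$, both the $e$th moment of $Z^\flat$ and its $e$th cumulant $\chi_e$ are positive and of order $w_{k+1}^e\zeta^{e-1}$.

The $e$th cumulant of $\bar Z$ is $(ab)^{-e}$ times a sum of joint cumulants. Only $e$-tuples of pairs $(p,q)$ that form a connected bipartite multigraph contribute. Suppose this multigraph has $\nu_1$ and $\nu_2$ vertices on its two sides, and put $\nu=\nu_1+\nu_2$. Fix a spanning tree. In each product of moments making up the joint cumulant, bound the $e-\nu+1$ other factors by $\tilde O(\zeta)$ and integrate out the tree edges leaf by leaf. Such tuples contribute

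$$\tilde O\big((\zeta/ab)^{e-\nu+1}a^{1-\nu_2}b^{1-\nu_1}\big).$$

Since $a,b\ge\sqrt d$, the $e$th cumulant of $\bar Z$ is

$$\tilde O(\rho^{e-1}),\quad\text{and also equals}\quad(ab)^{1-e}\chi_e+\tilde O(d^{-1/2}).\tag{B.2}$$

In particular $T=\bar Z/W_H-1$ satisfies $\mathbb ET^{2l}=\tilde O(\rho^l)$ for every fixed $l$.

**Step 3 (Expanding $\phi$ at small degrees):** Given $H$, a heavy or exceptional pair is present with probability $O(\mu_k+1/d)=O(d^{-\varepsilon})$. If none is present, then $\log X_{ij}=\log\bar Z+\tilde O(1/d)$ and $\bar Z\ge cW$. Since $d^{-\varepsilon/2}=\rho^{r+1}$, Taylor's theorem and the Cauchy–Schwarz inequality give

$$\mathbb E[\log X_{ij}\mid H]=\log W_H+\sum_{e=2}^{2r+1}\frac{(-1)^{e+1}}e\,\mathbb E[T^e\mid H]+\tilde O(\rho^{r+1}).$$

Express the moments through cumulants and use (B.2). In the coefficient of $(\zeta/ab)^l$, for $1\le l\le r$, the term with a single cumulant has sign $(-1)^l$ and order $(w_{k+1}/W_H)^{l+1}$. Products of two or more cumulants contribute $O((w_{k+1}/W_H)^{l+2})$, which is negligible. Averaging over $H$, we obtain

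$$\phi(a,b)=\gamma_0+\sum_{l=1}^r\gamma_l\Big(\frac\zeta{ab}\Big)^l+\tilde O(\rho^{r+1}),\qquad1/\gamma_l=\tilde O(1)\quad(1\le l\le r),\tag{B.3}$$

where the $\gamma_l$ do not depend on $a$ or $b$.

**Step 4 (Approximating $\phi$ to every order):** Let $\mathcal V_N=\operatorname{span}\{x^p,\ x^p\log x:p\in\mathbb Z,\ |p|\le N\}$. We claim that for each $m$ there are $N=N(m,r,\varepsilon)$ and $\phi_m\in\mathcal V_N\otimes\mathcal V_N$ such that

$$|\phi(a,b)-\phi_m(a,b)|\le d^{-m}\quad\text{for all integers }a,b\in[a_0,2d].\tag{B.4}$$

By a *polynomial* we mean a polynomial of bounded degree in $a^{\pm1}$, $b^{\pm1}$ and the indicators $A_{iv},A_{jv}$, with coefficients depending on $H$. By exchangeability, a product of distinct indicators has mean equal to a constant times a falling factorial in $a$ times one in $b$. It therefore suffices to approximate $\log X_{ij}$ in $L^1$ by a polynomial plus $\log(ab)$ times a polynomial.

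First, for any fixed $m'$, each $X_J$ equals a polynomial up to a relative error $\tilde O(d^{-m'})$. By Step 1 we may discard the walks with more than $m'$ extra visits to $\{i,j\}$. The weight of each remaining walk is a monomial of bounded degree times

$$\prod_{s:\,v_s\in H}\Big(1-\frac{A_{iv_s}+A_{jv_s}}{d^H_{v_s}+1}\Big),$$

and we truncate this product at degree $m'$.

Let $\mathcal C$ be the event that $|T|\le\rho^{1/3}$ and no exceptional pair is present. By Step 2 and Lemma B1, its complement has probability smaller than every power of $1/d$.

Put $Y_\emptyset=W_H$ and $Y_J=(ab)^{-1}\sum_JZ$ for $J\ne\emptyset$. A heavy pair has $Z\ge t_U^{-2}n/(2d^{k-2})$, so $Y_J\ge d^{\varepsilon/2}$ for $J\ne\emptyset$. By (B.1), $|X_J/Y_J-1|\le2\rho^{1/3}$ on $\mathcal C$, and $X_J/Y_J\le d^3$ always.

In the identity $\log X_J=\log Y_J+\log(X_J/Y_J)$, replace $X_J$ by its polynomial approximation and the last logarithm by a Taylor polynomial of large fixed degree. The result $L_J$ is a polynomial, minus $\log(ab)$ if $J\neq\emptyset$. It is always bounded by a fixed power of $d$, and $|L_J-\log X_J|\le d^{-m-1}$ on $\mathcal C$.

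Let $J^*$ be the set of present heavy pairs. For a constant $m_1$, define

$$\mathcal P=\sum_{J\subseteq J^*,\ |J|\le m_1}\ \sum_{J'\subseteq J}(-1)^{|J\setminus J'|}L_{J'}.$$

Since $\mathbb 1\{J\subseteq J^*\}=\prod_{(u,v)\in J}A_{iu}A_{jv}$, this has the required form. There are three cases.

- On $\mathcal C^c$, both $\mathcal P$ and $\log X_{ij}$ are bounded by a fixed power of $d$. This event contributes negligibly.
- On $\mathcal C\cap\{|J^*|\le m_1\}$, Möbius inversion gives $\mathcal P=L_{J^*}=\log X_{ij}+O(d^{-m-1})$.
- On $\mathcal C\cap\{|J^*|>m_1\}$, both $\mathcal P$ and $\log X_{ij}$ are $\tilde O\big(\binom{|J^*|}{m_1+1}\big)$.

It remains to bound the mean of this binomial coefficient. Given either vertex, a pair is heavy with probability $O(\mu_k/d^2)$. A bipartite graph with $m_1+1$ edges and no isolated vertices has $\nu\ge2\sqrt{m_1}$ vertices, and a spanning forest with at least $\nu/2$ edges. Its expected number of copies in $J^*$ is therefore
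$$O\big(d^\nu(\mu_k/d^2)^{\nu/2}\big)=O(d^{-\varepsilon\sqrt{m_1}}).$$
Taking $\varepsilon\sqrt{m_1}\ge m+1$ proves (B.4).

**Step 5 (Transferring the rank):** On a fixed space $\mathcal V_N\otimes\mathcal V_N$, the largest coefficient is equivalent to the maximum over any sufficiently fine grid in $[1,2]^2$. Let $\mathsf C_m$ and $\tilde{\mathsf C}_m$ be the coefficient matrices of $\phi_m(dx,dy)$ and $\phi_m(a_0x,a_0y)$, for $m\ge1$.

Consider their submatrices indexed by $x^{-l}$ and $x^{-l}\log x$, for $1\le l\le r$. By (B.3) and (B.4), the submatrix of $\tilde{\mathsf C}_m$ is within $\tilde O(\rho^{r+1})$ of a diagonal matrix with nonzero entries $\gamma_l\rho^l$. Its $r$th singular value is thus at least $d^{-1/4}$. Dilation preserves each space $\operatorname{span}\{x^p,x^p\log x\}$, and on these $r$ spaces it has norm $\tilde O((d/a_0)^r)=\tilde O(d^{r/2})$. Consequently,

$$s_r(\mathsf C_m)\ge d^{-r-1}.\tag{B.5}$$

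Take $m_0=r+2$, $N_0=N(m_0,r,\varepsilon)$ and $q=\dim\mathcal V_{N_0}$. Let $\mathcal I=\{\lceil d\rceil,\dots,\lceil d\rceil+q-1\}$. Let $\mathsf D$ send a function to its divided differences of orders $0,\dots,q-1$ at the points $a/d$, $a\in\mathcal I$.

On each fixed $\mathcal V_N$, $\mathsf D$ converges to the map giving the first $q$ Taylor coefficients at $1$. On $\mathcal V_{N_0}$ this limit is invertible, because $\mathcal V_{N_0}$ is the solution space of an Euler differential equation of order $q$.

Apply $\mathsf D$ in both rescaled variables, and take $m=m_0+2q$. By (B.5), the image of $\phi_{m_0}$ has $r$th singular value at least $cd^{-r-1}$. The coefficients of $\phi_m-\phi_{m_0}$ are $O(d^{-m_0})$ by (B.4), so its image is $O(d^{-m_0})$. The image of $\phi-\phi_m$ is $O(d^{2q-m})=O(d^{-m_0})$. As a map on the $q$ function values, $\mathsf D$ has norm $O(d^q)$. We conclude that

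$$s_r\big([\phi(a,b)]_{a,b\in\mathcal I}\big)\ge c\,d^{-r-1-2q}.\tag{B.6}$$

**Step 6 (Passing to $M$):** For $a,b\in\mathcal I$, let $\Gamma_{ab}$ be $4/n^2$ times the sum of $M_{ij}$ over all $i\in V_+$ of degree $a$ and $j\in V_-$ of degree $b$. The SBM is within total variation distance $O(d^2/n)$ of $G_{ab}$ with independent Poisson($d$) values of $a$ and $b$. Hence, for every $m$,

$$\mathbb E\Gamma_{ab}=\varpi_a\varpi_b\,\phi(a,b)+O(d^{-m}),\qquad\varpi_a=e^{-d}d^a/a!\asymp d^{-1/2}.$$

By Lemma A2(c), changing one edge between good graphs changes $\Gamma_{ab}$ by $\tilde O(1/n)$. The Efron–Stein inequality gives $\operatorname{Var}\Gamma_{ab}=\tilde O(d/n)$. With (B.6), whp $s_r(\Gamma)\ge c\,d^{-r-2-2q}$.

Finally, $\Gamma=4n^{-2}N_+^\top MN_-$ for indicator matrices $N_\pm$ of norm at most $\sqrt n$. So $s_r(M)\ge ns_r(\Gamma)/4$, and we may take $C_1=r+3+2q$. ∎

### B.2 Proof of Theorem 3(ii)

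For $\|x\|\le\sqrt n$ and $b\in\mathbb R$, put

$$\mathcal H_\pm(x,b)=\frac2n\sum_{i\in V_\pm}\big((Mx)_i/n-b\big)_+.$$

We first show that the two communities look alike along every direction:

$$\mathbb E\sup_{x,b}|\mathcal H_+-\mathcal H_-|=\tilde O(\lambda^{\tau/40}).\tag{B.7}$$

**Step 1 (Coupling the two communities):** Take $\ell=\lceil n^{1/20}\rceil$ independent Poisson($d$) branching trees of depth $R=\lfloor\tau/20\rfloor$. Outside an event of probability $O(n^{-10})$, all offspring numbers are $d(1+\tilde O(d^{-1/2}))$ and the forest has $N=O(n^{1/10})$ nodes. Mark each non-root node independently with probability $1-\lambda$.

Give each node a *name* in $\{1,\dots,n\}$. Roots receive uniform names in $V_+$. A marked node receives a uniform name, and an unmarked node receives a uniform name in its parent's community.

Call a node *refreshed* if it or one of its ancestors is marked. Define a second naming that agrees with the first on refreshed nodes and is independent and uniform in $V_-$ on the others. It follows the same rules as the first naming, with roots in $V_-$.

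Let $G^\circ$ be an independent SBM. Delete its edges at the names of the nodes of depth less than $R$, and insert the edges of the forest. The two namings give graphs $G$ and $G'$. Compare this construction with a breadth-first exploration of the SBM. At each node, the Poisson approximation and the avoidance of repeated names cost $O(dN/n)$ in total variation. Thus each of $G$ and $G'$, together with its roots, is within $n^{-1/2}$ in total variation of an SBM with independent uniform roots in the relevant community. Lemma A2(c) gives $\|M-M'\|\le n^{2/3}$ when both are good.

**Step 2 (Comparing rows):** Fix one tree, whose root has names $i$ and $i'$. Form $\hat G$ by attaching to each leaf a private copy of $G^\circ$, at the vertex bearing the leaf's name. Define $\hat G'$ in the same way from the second naming.

The walk on $\hat G$ projects to the walk on $G$ until, in the copy at some leaf, it comes within distance one of the name of a different node. Names are independent of $G^\circ$. Given one name, any other takes each value with probability at most $2/n$. A union bound over pairs of nodes and pairs of times shows that the projection fails before time $t_U$ with probability $\tilde O(N^2d/n)\le n^{-1/2}$.

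The walks on $\hat G$ and $\hat G'$ agree until they reach a leaf that is not refreshed. In $t_U$ steps, the expected number of visits to any vertex is at most $1+\tilde O(1/d)$. A walk at a node therefore reaches a specified child with probability at most $(1+\tilde O(d^{-1/2}))/d$. So a specified leaf is reached from the root with probability at most $2d^{-R}$. The expected number of leaves that are not refreshed is $(\lambda d)^R$, so the walks separate with probability at most $2\lambda^R$.

The names and degrees differ on only $O(Nd)$ vertices. It follows that $\mathbb E\|M_{i\cdot}-M'_{i'\cdot}\|_1=\tilde O(n\lambda^R)$. Since the entries are $O(\log n)$,

$$\mathbb E\|M_{i\cdot}-M'_{i'\cdot}\|=\tilde O(\sqrt n\,\lambda^{R/2}).\tag{B.8}$$

**Step 3 (Proving (B.7)):** It suffices to consider $b=O(\log n)$. By symmetrization and the contraction inequality for Rademacher sums, the average over $\ell$ uniform roots approximates $\mathcal H_\pm$ uniformly in $(x,b)$, with expected error $\tilde O(\ell^{-1/2})$.

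Apply this to $\mathcal H_+$ in $G$ and to $\mathcal H_-$ in $G'$, and compare the two averages using (B.8). The function $\mathcal H_-$ changes by at most $2\|M-M'\|/n$ between $G'$ and $G$. Since $\lambda^\tau=n^{-o(1)}$, (B.7) follows.

**Step 4 (Clustering):** Let $y_i\in\mathbb R^r$ be the rows of $\sqrt n\,\hat F_r$. By part (i), for every unit vector $e$ there is an $x$ with $\|x\|\le\sqrt n$ and $e^\top y_i=d^{C_1}(Mx)_i/n$ for all $i$. In particular $\|y_i\|\le d^{C_1+1}$. Take $C_2=40(2C_1+4)$. Then (B.7) gives, whp,

$$\sup_{e,b}\Big|\frac1n\sum_i\sigma_i(e^\top y_i-b)_+\Big|\le d^{-C_1-3}.\tag{B.9}$$

Letting $b\to-\infty$ shows that $\|\hat F_r^\top\sigma\|=o(\sqrt n)$.

Since $r\ge2$, some projection $e^\top y_i$ has mean zero and mean square one. Its mean absolute value is at least $d^{-C_1-1}$. Splitting by its sign reduces the mean squared error by at least $d^{-2C_1-2}$. So the distance $D_*$ between the optimal centers is at least $d^{-C_1-1}$.

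The optimal clusters are separated by the bisector of the centers. Suppose a fraction $p$ of all points lie in one cluster and within distance $h$ of the bisector. Reassigning them to the other center costs at most $2hD_*p$, and recentering that cluster then saves at least $p^2D_*^2/4$. Optimality forces $p\le8h/D_*$.

Take $h=d^{-C_1-2}$. Except on a fraction $O(1/d)$ of the points, the indicator of one cluster equals

$$h^{-1}\big\{(e^\top y_i-b)_+-(e^\top y_i-b-h)_+\big\}$$

for suitable $e$ and $b$. By (B.9), the labels in this cluster sum to $O(n/d)$. Hence $n/2-o(n)$ vertices are misclassified. ∎

## Appendix C. Additional proofs

### C.1 Proof of Lemma A1

**(a)** These bounds follow from Bernstein's inequality. For the third, condition on the neighbors of $v$. Then $\sum_{u\sim v}d_u-d_v$ is a sum of independent bounded variables, with mean $d_v(d+O(d/n))$ and variance $O(d^2)$.

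**(b)** By (a), $|B_t(i)|\le2d^t$ for $t\le k$, and $h_i$ has the stated size. Given the search tree, the surplus edges meeting $S_t(i)$ arise independently from at most $|B_t(i)||B_{t+1}(i)|$ pairs, each with probability at most $2d/n$. Their number therefore has mean $O(d^{2t+2}/n)$, and Bernstein's inequality gives the first claim.

No surplus edge meets $i$. The walk first leaves the tree along a given surplus edge from $S_s(i)$ with probability at most $2d^{-s-1}$. Summing over $1\le s<t$ gives the last claim.

**(c)** By [16, Theorem 5.2], a graph with independent edges of probabilities at most $2d/n$, where $d\ge\log n$, satisfies $\|A-\mathbb EA\|=O(\sqrt d)$ with probability at least $1-n^{-12}$. Hence $N=D^{-1/2}AD^{-1/2}$ is within $O(d^{-1/2})$ of a matrix of rank two. It is also within $\tilde O(d^{-1/2})$ of $(\mathbf 1\mathbf 1^\top+\lambda\sigma\sigma^\top)/n$. This gives the eigenvalue bounds. It also shows that the eigenvector $y$ with entries $y_v=\sqrt{n\pi_v}\,\psi_v$ satisfies $\|y-\sigma\|=\tilde O(\sqrt{n/d})$.

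Resample the edges at $i$ to obtain $N'$ and $y'$. Then $O(d)$ entries of $N$ change by $O(1/d)$, and $O(d^2)$ entries change by $O(d^{-2})$. The Davis–Kahan theorem gives
$$\|y-y'\|\le C\|(N-N')y\|\le C'\|y\|_\infty.$$
The eigenvalue equation and (a) imply

$$|y_i-\sigma_i|\le\tilde O(d^{-1/2})+\frac Cd\sum_{v\sim i}\big(|y_v-y'_v|+|y'_v-\sigma_v|\big).$$

Bound the first sum by Cauchy–Schwarz. Bound the second by Bernstein's inequality, using that $y'$ is independent of the edges at $i$. This gives $\|y-\sigma\|_\infty\le\tilde O(d^{-1/2})\|y\|_\infty$, which proves (c).

**(d)** Choose $a$ with $2a+1\in\{k+2,k+3\}$, and reveal the pairs that meet $B_{a-1}(i)\cup B_{a-1}(j)$. By (b), $S_a(i)$ and $S_a(j)$ have size $(1+o(1))d^a$, and only $O(d^{a-1})$ of their vertices lie in that union. So at least $d^{2a}/3$ unrevealed pairs join them.

Since $d^{2a+1}/n\ge d$, Chernoff's bound shows that at least $(1-\lambda)d^{2a+1}/(4n)$ of these pairs are edges. Each contributes $(1+o(1))n/d^{2a+1}$ to $Q_{2a+1}(i,j)$. The bound persists for larger $t$ because $Q_{t+1}=PQ_t$. ∎

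### C.2 Proof of Lemma A2

**(a)** A non-backtracking path of length $t$ has simple-walk probability equal to its non-backtracking probability times
$$\prod_{v\text{ interior}}(1-1/d_v)=1-(t-1)/d+\tilde O(d^{-3/2}).$$
Next consider a non-backtracking path of length $t-2$, with an out-and-back step to a new neighbor inserted at one of its $t-1$ positions. At each position, these insertions together multiply its probability by $d^{-1}(1+\tilde O(d^{-1/2}))$. Every other walk erases at least two steps when backtracks are cancelled successively. Such walks have total probability $O(t^2/d^2)$.

**(b)** The lower bound was just shown. A walk that reduces to a given non-backtracking path of length $t-2l$ is determined by the times of its $l$ erasing steps and the endpoints of the steps they erase. There are at most $(td_{\max})^l$ choices. Each has probability at most $d_{\min}^{-2l}$ times that of the path.

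**(c)** The two walks agree until they visit $U$. By reversibility, the columns of $P^s$ and $K_s$ have sums at most 2. This gives the first claim. If $G'$ is good, then $|A|$ changes by a relative amount $O(|U|/n)$. The rows and columns in $U$ contribute $O(n|U|\log n)$ to $\sum|M_{ij}-M'_{ij}|$. On the other entries we use the Lipschitz bound on the logarithm. The Frobenius bound follows because the entries are $O(\log n)$. ∎

### C.3 Proof of Lemma A3

Fix $j$ and $m$. Consider a Poisson($d$) branching tree whose root has sign $\sigma_j$, and in which each child keeps its parent's sign with probability $(1+\lambda)/2$. Define $q_v$ and $y_v$ on this tree by the same formulas. We may discard the event that some degree in its first $m+1$ levels is not $d(1+\tilde O(d^{-1/2}))$.

Given the shape of the tree, a sign at depth $m$ has mean $\lambda^m\sigma_j$. Two such signs whose last common ancestor has depth $s$ have covariance $\lambda^{2(m-s)}-\lambda^{2m}$. So for $p=0,1,2$, the sum $\sum_vq_v\sigma_vy_v^p$ has conditional mean $\lambda^m\sigma_j(\mathbb 1\{p=0\}+\tilde O(d^{-1/2}))$. Its conditional variance is
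$$O\Big(\sum_{s\ge1}d^{-s}\lambda^{2(m-s)}\Big)=O(\lambda^{2m}/d).$$

Also $\sum_vq_v-1=\sum_vh_j(v)(d/d_v-1)$. Given the tree to depth $m$, this has mean $-e^{-d}$ and variance $O(d^{-m})$. Thus on the branching tree all four quantities have expected absolute value $\tilde O(\Delta)$.

Couple the search tree of $j$ to the branching tree node by node, continuing independently below any node where the coupling fails. At most $2d^{m+1}$ vertices are discovered. The numbers of children of the two signs are therefore binomial variables within total variation distance $O(d^{m+2}/n)$ of the Poisson ones.

The expected number of nodes at depth $s\le m$ where the coupling fails, or which meet a surplus edge, is $O(d^{s+m+2}/n)$. Each changes the four sums by $O(d^{-s})$. The total expected change is $\tilde O(d^{m+2}/n)=\tilde O(d^{-2})$. Hence $\mathbb Ee_j=\tilde O(\Delta)$, and Markov's inequality finishes the proof. ∎

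### C.4 Proof of Lemma B1

Fix $u$, $s\in\{k-1,k\}$ and a constant $R$, and put $t=s-R$. Let $H$ be the graph induced on the complement of $B_{t-1}(u)$. Given this ball and $H$, the vertices of $H$ belong to $S_t(u)$ independently, each with probability $O(d^t/n)=O(d^{-R})$.

Call a non-backtracking path of length $s$ from $u$ *regular* if it follows the search tree for $t$ steps and then stays in $H$. Any other path either uses a surplus edge in its first $t+1$ steps, or revisits $S_t(u)$ through $H$. The first possibility has expected mass $O(d^{1-R})$, by the proof of Lemma A1(b). For the second, the expected number of non-backtracking paths in $H$ of length $l\le R$ with both ends in $S_t(u)$ is $O(d^{2t+l}/n)+n^{o(1)}$, where the last term counts closed paths. Each carries mass at most $2d^{-t-l}$, for a total of $O(d^{-R})$.

If the ball of radius $R$ around $v$ in $H$ is a tree, then the number of regular paths ending at $v$ is at most the number of its leaves in $S_t(u)$. This is a sum of independent indicators with bounded mean, so it is at most $\log n$ with probability $1-O(n^{-10})$. The expected number of other vertices $v$ is $n^{o(1)}$, and each receives regular mass $O(d^{R-s})$.

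Consequently $K_s(u,\cdot)=f_1+f_2$, where $0\le f_1\le2d^{-s}\log n$, $f_2\ge0$, and $\mathbb E\|f_2\|_1=O(d^{1-R})$.

Now run the two parts forward from time $k$. At time $k+1$ the first part puts mass at most $3d^{-k-1}\log n$ on each directed edge, and this bound persists. So for every $s>k$ there is a similar decomposition with $f_1\le4d^{-k}\log n$.

By Markov's inequality, the expected fraction of vertices $v$ with $f_2(v)>1/n$ for some $s\le t_U$ is $\tilde O(d^{1-R})$. Since $1/n\le d^{-k}$ and $R$ is arbitrary, the lemma follows. ∎
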